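# A Classification of the Hebbian Learning Windows that Optimize an Objective in Temporal Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which learning windows turn spike-timing-dependent Hebbian learning into an optimization procedure for every input distribution. We consider a neuron with increasing potential that fires once per input volley, and additive weight changes at constant total weight. The window and the non-constant postsynaptic potential (PSP) may have any shape that is smooth on the interval of time differences in use.

There are exactly two possibilities. If the window is, up to an affine function, a multiple of the *time integral of the PSP*, then the mean weight change is the gradient of an explicit function. For *every* other window, enough synapses and a suitable fixed input distribution make the mean weight dynamics approximate any prescribed smooth inward flow on a ball, along an invariant manifold. Twenty synapses suffice for a periodic orbit, which excludes an objective function in any metric. We also determine when the manifold can be made attracting.

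The bell-shaped windows that Maass proposed for temporal coding are of the second kind. In contrast, with a positive multiple of the integrated PSP as window and standard decreasing learning rates, the stochastic rule solves a convex problem and converges almost surely, with or without a teacher.

## 1 Introduction

A Hebbian rule for firing rates, $\Delta w_i=x_i f(w\cdot x)$, is a gradient method. Whatever the input distribution, its mean is the gradient of $\mathbf E\int_0^{w\cdot x}f$. Much of the theory of self-organization rests on this fact.

Maass (1997) showed that a spiking neuron can compute weighted sums of firing *times*, with the synaptic efficacies as coefficients. In his equation (11) he proposed a Hebbian rule for this code. A synapse changes according to the difference $T$ between postsynaptic and presynaptic spike time, by the amount

$$K(T)=\frac1{1+\beta(T-T_0)^2}-\rho\qquad\text{or}\qquad K(T)=e^{-\beta(T-T_0)^2}-\rho .\tag{1}$$

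He also suggested that theories of synaptic plasticity carry over to temporal coding, since the weights play the same role there. We ask whether the gradient property carries over. Given the shape of the PSP, for which windows $K$ does learning optimize something, whatever the inputs are?

Earlier answers concern particular windows or other firing mechanisms. For linear Poisson neurons the mean weight change is affine in the weights (Kempter et al., 1999). In that model Sprekeler et al. (2007) related an objective to the convolution of window and PSP. Fan and Mysore (2026) describe a linearized rule as a game. Pfister et al. (2006) start from an objective and derive a window. Dexheimer et al. (2025) prove that one multiplicative rule is a noisy gradient descent, in a model where a sampling rule replaces the threshold crossing.

Non-gradient behaviour is known as well. Luz and Shamir (2016) found limit cycles of the weights under oscillatory input, and Ninou et al. (2025) observed chaos in rate networks whose synapses learn with different signs. Surace et al. (2020) stress that the notion of a gradient depends on a metric, so an asymmetric Jacobian alone does not settle our question. We settle it by embedding arbitrary dynamics, as Smale (1976) did for competing species and Andrade et al. (2021) for matrix games. To our knowledge no necessary and sufficient condition on the window was known for a threshold neuron.

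The classification is derived in section 2 and stated as Theorem 1 at its end. Section 3 shows what the exceptional windows learn. Section 4 treats the windows (1), localized windows in general, and learning from a teacher. The rest of this section defines the model and explains the underlying mechanism.

The neuron has $n\ge2$ plastic synapses with weights $w_i\ge0$ of fixed sum $W>0$. An *input pattern* is a vector $x\in\mathbf R^n$ of spike arrival times. The difference between potential and threshold is

$$P(t)=t+\sum_{i=1}^n w_i\,\varepsilon(t-x_i).\tag{2}$$

Here $\varepsilon$ is the PSP. The summand $t$ represents a non-plastic reference input in its linearly rising phase. Where $\varepsilon(T)=T$, the equation $P(t)=0$ is the firing condition of (Maass, 1997), divided by the weight of the reference synapse.

We assume throughout that $\varepsilon$ is Lipschitz and that $1+W\varepsilon'\ge p_0>0$ almost everywhere. This holds for every $W$ if $\varepsilon$ is non-decreasing, and for small $W$ in general. Then $P'\ge p_0$, so $P$ has a unique zero $t(w,x)$, the *firing time*. The numbers $T_i=t(w,x)-x_i$ are called *lags*.

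Functions are applied to the vector $T$ of lags componentwise. Let $\Pi$ be the projection that subtracts from a vector the mean of its entries. The learning rule is

$$\Delta w=\eta\,\Pi K(T).\tag{3}$$

Thus the total weight is conserved by subtractive normalization (Miller and MacKay, 1994). We will also see when $\Pi$ can be omitted from our construction.

An *ensemble* is a probability distribution on finitely many patterns. Its *drift* is $F(w)=\mathbf E\,\Pi K(T)$. The equation $\dot w=F(w)$ describes learning from independently drawn patterns in the limit of small $\eta$. We fix an open interval $I$, possibly $\mathbf R$, on which $\varepsilon$ and $K$ are $C^\infty$ and $\varepsilon$ is not constant. The *domain* of an ensemble is the open set of positive weight vectors for which all lags lie in $I$. Statements about a drift refer to its domain.

The mechanism behind our results is visible in the Jacobian. Since $\partial t/\partial w_j=-\varepsilon(T_j)/P'(t)$, we have

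$$DF=-\,\mathbf E\;\frac{\Pi K'(T)\,\big(\Pi\varepsilon(T)\big)^{\top}}{P'(t)} .\tag{4}$$

Each pattern *reads* the weights along $\Pi\varepsilon(T)$ and *writes* along $\Pi K'(T)$. These two directions are always parallel if

$$K(T)=\kappa\int_0^T\varepsilon+\kappa_1T+\kappa_0\tag{5}$$

for constants $\kappa,\kappa_1,\kappa_0$. We call $K$ *matched* on $I$ if (5) holds there, or equivalently if $K''=\kappa\varepsilon'$ on $I$. For any other window we will use pairs of synapses to choose the two directions independently. This yields all linear feedback loops among the weights. We then show that some quadratic interaction is always available too, and that it suffices to build any dynamics.

## 2 The Main Construction

Suppose first that $K$ is matched, and put

$$\Psi(t,w,x)=\frac\kappa2t^2-\kappa_1Wt+\sum_i w_iK(t-x_i),\qquad U_x(w)=\Psi(t(w,x),w,x).\tag{6}$$

By (5) we have $\partial_t\Psi=\kappa P(t)$, which vanishes at the firing time. Hence the gradient of $U_x$ within the hyperplane $\sum w_i=W$ is $\Pi K(T)$. The drift is therefore the gradient of $U=\mathbf E\,U_x$. This use of a stationary point is familiar from energy-based learning (Scellier and Bengio, 2017).

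Next, for an arbitrary window, (4) gives

$$\operatorname{div}F=-\,\mathbf E\;\frac1{nP'(t)}\sum_{i<j}\big(K'(T_i)-K'(T_j)\big)\big(\varepsilon(T_i)-\varepsilon(T_j)\big).$$

Call a non-empty compact forward invariant set *attracting* if all trajectories that start close enough stay close and tend to it. The flow eventually maps a compact neighbourhood of such a set into a neighbourhood of smaller volume. This is impossible if $\operatorname{div}F\ge0$. Hence an attracting set can exist in the domain only if

$$\big(K'(\tau)-K'(\tau')\big)\big(\varepsilon(\tau)-\varepsilon(\tau')\big)>0\quad\text{for some }\tau,\tau'\in I.\tag{7}$$

For the rest of the construction we assume that $K$ is *not* matched on $I$.

Let $B$ be the closed unit ball of $\mathbf R^d$. A *target* is a smooth vector field $V$ on $\mathbf R^d$ that points strictly inward on $\partial B$. A vector field $X$ *simulates $V$ within $\delta$* if there are an affine map $R$ from its state space to $\mathbf R^d$, a $C^1$ map $\iota$ from $B$ into its domain, and a constant $c>0$, such that

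- $R\circ\iota$ is the identity, and $\Gamma=\iota(B)$ is forward invariant;
- $\|c\,DR\cdot(X\circ\iota)-V\|_{C^1(B)}<\delta$.

The simulation is *stable* if $\Gamma$ is attracting. Multiplying $X$ by a positive constant affects neither property.

**Two tools.** The first is the persistence theorem for normally hyperbolic manifolds (Fenichel, 1971; Hirsch et al., 1977), in the following form.

**(F)** *Let $X_0(y,z)=(0,g(y,z))$ and $\psi$ be smooth. For $y$ in a neighbourhood of a closed ball $B'$, suppose that $g(y,\psi(y))=0$ and that all eigenvalues of $D_zg(y,\psi(y))$ have negative real part. Then every $C^1$ field $X$ that is sufficiently $C^1$-close to $X_0$ near the graph of $\psi$ is tangent to the graph of a $C^1$ function $\psi_X$ over $B'$. We have $\psi_X\to\psi$ in $C^1$ as $X\to X_0$. Along trajectories that start near this graph, $|z-\psi_X(y)|$ is at time $s$ at most $Ce^{-cs}$ times its initial value, as long as $y\in B'$. Here $C,c>0$ are constants.*

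To obtain this from the version for compact manifolds without boundary, use the coordinates $(y,z-\psi(y))$ and regard $B'$ as part of a torus. Extend $X_0$ by means of a smooth map from the torus into a slightly larger ball that is the identity near $B'$. Then multiply $X-X_0$ by a cutoff function in $y$.

The second tool is a standard reduction principle.

**(R)** *Consider a flow in coordinates $(y,z)$ and a compact set $\Gamma\subset\{z=0\}$. Suppose that $|z(s)|\le Ce^{-cs}|z(0)|$ as long as a trajectory stays in some neighbourhood of $\Gamma$, and that $\Gamma$ is attracting within $\{z=0\}$. Then $\Gamma$ is attracting.*

For the proof let $O$ be an arbitrarily small open neighbourhood of $\Gamma$. Choose a compact neighbourhood $N$ of $\Gamma$ in $\{z=0\}$ whose forward orbit stays in $O$ and tends uniformly to $\Gamma$. Choose a time $S$ with $Ce^{-cS}\le1/2$ at which $N$ is mapped into its relative interior. For small $r$, trajectories from $N\times\{|z|\le r\}$ stay in $O$ until time $S$, and are then back in this set with $|z|$ at least halved. So they stay in $O$ forever, and $z\to0$. Their limit sets are compact invariant subsets of the forward orbit of $N$, and therefore lie in $\Gamma$.

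**Pairs of synapses.** Call two lags $\tau_1,\tau_2\in I$ *independent* if the vectors $(\varepsilon'(\tau_1),\varepsilon'(\tau_2))$ and $(K''(\tau_1),K''(\tau_2))$ are linearly independent. Consider such lags; we will specify them below.

We use $n=2(m+1)$ synapses $(j,l)$ with $j=0,\dots,m$ and $l=1,2$. Put

$$u_j=w_{j1}+w_{j2}=\frac W{m+1}+\xi_j,\qquad \zeta_j=w_{j1}-w_{j2}.$$

The vector $\xi$ lies in $H=\{\xi\in\mathbf R^{m+1}:\sum\xi_j=0\}$. Fix a closed ball $B_0\subset H$ around $0$ on which all $u_j$ are positive. For a function $\phi$ and $\sigma=(\sigma^1,\sigma^2)\in H\times H$ write

$$\langle\phi\rangle=\tfrac12\big(\phi(\tau_1)+\phi(\tau_2)\big),\qquad\langle\phi\,\sigma\rangle=\tfrac12\big(\phi(\tau_1)\sigma^1+\phi(\tau_2)\sigma^2\big)\in H .$$

The *elementary ensemble* for $\sigma$ is obtained from the pattern

$$x_{jl}=-W\langle\varepsilon\rangle-\tau_l-\sigma^l_j$$

by swapping the two arrival times in each pair independently with probability $1/2$. If $\zeta=0$, all these patterns produce the same firing time $-W\langle\varepsilon\rangle+\theta$, where

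$$\theta+\tfrac12\sum_{j,l}u_j\big(\varepsilon(\tau_l+\theta+\sigma^l_j)-\varepsilon(\tau_l)\big)=0.\tag{8}$$

Hence the set $\{\zeta=0\}$ is invariant, and on it $\dot\xi=2f_\sigma(\xi)$ with

$$f_\sigma(\xi)=\Pi\Big(\tfrac12\sum_lK(\tau_l+\theta+\sigma_j^l)\Big)_{j=0,\dots,m}.\tag{9}$$

For $\sigma=0$ we have $\theta=0$ and $f_0=0$. We admit only $\sigma$ so small that the lags stay in $I$ for all $\xi\in B_0$. By the implicit function theorem $f_\sigma(\xi)$ is then smooth in $(\sigma,\xi)$.

Now set

$$p=1+W\langle\varepsilon'\rangle\ge p_0,\qquad a=\langle\varepsilon'\sigma\rangle,\qquad b=\langle K''\sigma\rangle .$$

By independence, $\sigma\mapsto(a,b)$ is a linear bijection of $H\times H$. These are the reading and writing directions. Replace $\sigma$ by $h\sigma$ and expand (8) in $h$. This gives $\theta=h\theta_1+h^2\theta_2+O(h^3)$ with

$$\theta_1=-\frac{a\cdot\xi}p,\qquad\theta_2=-\frac1{2p}\Big(W\langle\varepsilon''\rangle\theta_1^2+2\theta_1\,\langle\varepsilon''\sigma\rangle\cdot\xi\Big)+\text{(affine in }\xi).$$

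In (9), all terms that do not depend on $j$ are removed by $\Pi$. Hence

$$f_{h\sigma}=hg_1+h^2g_2+h^3g_3+O(h^4)\quad\text{in }C^1(B_0),\tag{10}$$

where

$$g_1=\langle K'\sigma\rangle,\qquad g_2=-\frac{a\cdot\xi}p\,b+\text{(constant)},\qquad g_3=\theta_2b+\tfrac12\theta_1^2\langle K'''\sigma\rangle+\text{(affine)}.$$

By independence there are unique numbers $\alpha_1,\dots,\alpha_4$ such that

$$\varepsilon''=\alpha_1\varepsilon'+\alpha_2K''\quad\text{and}\quad K'''=\alpha_3\varepsilon'+\alpha_4K''\qquad\text{at both }\tau_1\text{ and }\tau_2 .$$

Thus $\langle\varepsilon''\sigma\rangle=\alpha_1a+\alpha_2b$ and $\langle K'''\sigma\rangle=\alpha_3a+\alpha_4b$. The homogeneous quadratic part $Q_{a,b}$ of $g_3$ is therefore given by

$$p^2Q_{a,b}(\xi)=c_1(a\cdot\xi)^2a+c_2(a\cdot\xi)^2b+c_3(a\cdot\xi)(b\cdot\xi)\,b,\tag{11}$$

$$c_1=\frac{\alpha_3}2,\qquad c_2=\alpha_1+\frac{\alpha_4}2-\frac{W\langle\varepsilon''\rangle}{2p},\qquad c_3=\alpha_2 .$$

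**The choice of the lags.** Call independent lags *good* if $c_1,c_2,c_3$ are not all zero. We show that good lags exist.

*Case 1: On some interval $J\subseteq I$ we have $\varepsilon'\ne0$, and $\varphi=K''/\varepsilon'$ is not constant.* Shrink $J$ so that $\varphi$ and $\varphi'$ have no zero in it. Then any two different lags in $J$ are independent. Suppose that no such pair is good. From $\alpha_2=\alpha_3=0$ it follows that $\varepsilon''/\varepsilon'$ and $K'''/K''$ are constant on $J$, with values $\alpha_1$ and $\alpha_4$. These differ, because $\alpha_4-\alpha_1=\varphi'/\varphi$. The equation $c_2=0$ reads

$$\alpha_1+\frac{\alpha_4}2=\alpha_1\frac{p-1}{2p}.$$

If $\alpha_1\ne0$, then $\varepsilon'$ is strictly monotone on $J$. So $p$ varies with the pair, and the equation cannot hold for all pairs. If $\alpha_1=0$, it gives $\alpha_4=0=\alpha_1$. Both are contradictions.

*Case 2: $K''/\varepsilon'$ is constant on every component of $\{T\in I:\varepsilon'(T)\neq0\}$.* Let $J$ be a component, with $K''=\kappa\varepsilon'$ on $J$. Since $K$ is not matched, there is a $\tau_2\in I$ with $K''(\tau_2)\ne\kappa\varepsilon'(\tau_2)$. Hence $J\ne I$, and $J$ has an endpoint $\tau_0\in I$, where $\varepsilon'(\tau_0)=0$. Every $\tau_1\in J$ forms an independent pair with $\tau_2$.

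Suppose that none of these pairs is good. Then $\alpha_1=\varepsilon''(\tau_1)/\varepsilon'(\tau_1)$. Moreover $\alpha_4=\alpha_1$ if $\kappa\ne0$, and $\alpha_4=K'''(\tau_2)/K''(\tau_2)$ if $\kappa=0$. In either event $c_2=0$ implies that $\alpha_1$ stays bounded as $\tau_1\to\tau_0$. But $\alpha_1$ is the derivative of $\log|\varepsilon'|$, which tends to $-\infty$ at the finite point $\tau_0$. This is a contradiction.

We now fix good lags. Goodness is an open condition, and independence forces each of $\varepsilon'$ and $K''$ to be non-zero at one of the two lags. After a small perturbation we may therefore also assume that $\varepsilon(\tau_1)\ne\varepsilon(\tau_2)$, and that $K'$ is non-zero at one of the lags.

**The available vector fields.** Let $\mathcal C$ be the closure in $C^1(B_0,H)$ of the non-negative linear combinations of the admitted fields $f_\sigma$. This is a closed convex cone, and $\mathcal L=\mathcal C\cap(-\mathcal C)$ is a linear space. We extract Taylor coefficients as in (Leshno et al., 1993). Since probabilities cannot be negative, we proceed one order at a time and let $h\downarrow0$.

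1. We have $f_{h\sigma}/h\to g_1$, and $g_1$ ranges over all of $H$. So $\mathcal L$ contains all constant fields.
2. Therefore $(f_{h\sigma}-hg_1)/h^2$ lies in $\mathcal C$, and so does its limit $g_2$. Since $a$ and $b$ are arbitrary, $\mathcal C$ contains all linear maps of rank one. So $\mathcal L$ contains all affine fields.
3. Therefore $(f_{h\sigma}-hg_1-h^2g_2)/h^3$ lies in $\mathcal C$, and so do $g_3$ and $Q_{a,b}$. Since $Q_{-a,-b}=-Q_{a,b}$, we get $Q_{a,b}\in\mathcal L$.

If a polynomial in a real parameter takes its values in $\mathcal L$, then its coefficients lie in $\mathcal L$. The three summands of (11) have different degrees in $a$, so each of them lies in $\mathcal L$. It follows that there is a $\nu\in\{0,1,2\}$ with

$$(v\cdot\xi)^2e+\nu\,(v\cdot\xi)(e\cdot\xi)\,v\ \in\ \mathcal L\qquad\text{for all }e,v\in H.\tag{12}$$

Indeed, if $c_2\neq0$, take $a=v$ and $b=e$ in the second summand. If $c_1\ne0$, take the coefficient of $r$ in the first summand for $a=v+re$. If $c_3\ne0$, take the coefficient of $r$ in the third summand for $a=v$ and $b=v+re$.

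**The simulation.** Let a target $V$ and $\delta>0$ be given. By approximation in $C^1(B)$ we may assume that $V$ is a polynomial of degree at most $N$, where $N\ge2$. As in the classical reduction of polynomial equations to quadratic ones (Kerner, 1981), we introduce a variable $y_M$ for each monomial $M$ in $d$ variables of degree $1\le|M|\le N$. Let $m=\binom{N+d}d-1$ be the number of these variables.

The $d$ variables of degree one form a vector $\bar y$. For $|M|\ge2$ fix a factorization $M=M'M''$ into monomials of smaller degree. Let $X_0$ be the field

$$\dot{\bar y}=0,\qquad\dot y_M=-y_M+y_{M'}y_{M''}\quad(|M|\ge2).$$

Its equilibria form the graph $y_M=M(\bar y)$. Its Jacobian in the variables of degree at least two is triangular with diagonal entries $-1$. There is an affine map $L:\mathbf R^m\to\mathbf R^d$ that equals $V(\bar y)$ on the graph. Let $D\subset\mathbf R^m$ be a closed ball whose interior contains the part of the graph over $2B$. For $\mu>0$ consider the open set of fields

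$$\mathcal U=\{X:\ \|X-X_0-\mu(L,0)\|_{C^1(D)}<\mu^2\}.$$

For small $\mu$, (F) applies to every $X\in\mathcal U$ with $B'=2B$. On the perturbed graph we have

$$\mu^{-1}\dot{\bar y}=L(\bar y,\psi_X(\bar y))+O(\mu)\quad\text{in }C^1(2B),$$

and this tends to $V$ as $\mu\to0$. In particular it points strictly inward on all spheres around $0$ of radius close to $1$. So the part $\Gamma$ of the graph over $B$ is forward invariant and attracting within the graph. By (R) it is attracting in $\mathbf R^m$. We fix $\mu$ so that *every field in $\mathcal U$ simulates $V$ stably within $\delta$.*

It remains to reach $\mathcal U$. The obstacle is the unwanted second summand in (12), which we suppress by storing monomials of higher degree on smaller scales. Take an orthonormal basis $(e_M)$ of $H$ and use the coordinates

$$\xi=\sum_M\lambda^{|M|}y_Me_M .$$

For small $\lambda>0$ they map $D$ into the interior of $B_0$. Let $\ell(y)=\sum_{|G|<|M|}\ell_Gy_G$ be a linear form in variables of degree less than $|M|$. Apply (12) with $e=\lambda^{|M|}e_M$ and $v=\sum_G\ell_G\lambda^{-|G|}e_G$. In the coordinates $y$ the resulting field is

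$$\dot y_M=\ell(y)^2,\qquad\dot y_G=\nu\,\lambda^{2(|M|-|G|)}\ell_G\,\ell(y)\,y_M\quad(|G|<|M|),$$

with all other components zero. The components $\dot y_G$ are $O(\lambda^2)$ in $C^1(D)$.

Each product $y_{M'}y_{M''}$ is a difference of two such squares $\ell(y)^2$, and all affine fields lie in $\mathcal L$. Hence $\mathcal L$ contains a field that in the coordinates $y$ is within $O(\lambda^2)$ of $X_0+\mu(L,0)$. Fix $\lambda$ so that this field lies in $\mathcal U$. Since $\mathcal U$ is open, it also contains a finite positive combination of fields $f_\sigma$.

We mix the corresponding elementary ensembles in these proportions. On the invariant set $\{\zeta=0\}$ the drift of the mixture is a positive multiple of a field in $\mathcal U$. Hence the drift simulates $V$ within $\delta$, with readout $R(w)=\bar y$.

**Stability.** Assume now (7). We must make the differences $\zeta_j$ decay. For every ensemble that is invariant under the swaps, $\dot\zeta_j$ is an odd function of $\zeta_j$. So $\dot\zeta_j=\zeta_jA_j(\xi,\zeta)$ near $B_0\times\{0\}$, with continuous $A_j$.

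Consider the elementary ensemble with $\sigma=0$ for the lags $\tau,\tau'$ from (7). Its drift vanishes on $\{\zeta=0\}$. By (4) it has

$$A_j(\xi,0)=-\frac{\big(K'(\tau)-K'(\tau')\big)\big(\varepsilon(\tau)-\varepsilon(\tau')\big)}{2+W\big(\varepsilon'(\tau)+\varepsilon'(\tau')\big)}<0 .$$

We add this ensemble to our mixture with a probability close to $1$. On $\{\zeta=0\}$ this only slows the drift down by a constant factor. Near $B_0\times\{0\}$ all $A_j$ are now bounded above by a negative constant. By (R) the simulation is stable.

**Omitting the normalization.** Assume in addition that

$$K(\tau^*)=0\quad\text{and}\quad K'(\tau^*)\,\varepsilon(\tau^*)>0\qquad\text{for some }\tau^*\in I.\tag{13}$$

Consider the rule $\Delta w=\eta K(T)$. The total weight is now a variable $\widetilde W$, and $P$ is still increasing for $\widetilde W$ near $W$. We use the coordinates $\xi=\Pi u$, $\zeta$ and $\widetilde W$.

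Take the synchronous pattern with all arrival times equal to $-W\varepsilon(\tau^*)-\tau^*$. Its lags have a common value $T(\widetilde W)$, with $T(W)=\tau^*$. It changes neither $\xi$ nor $\zeta$, and it changes $\widetilde W$ at the rate $nK(T(\widetilde W))$. At $\widetilde W=W$ this rate vanishes and has the derivative

$$-\frac{nK'(\tau^*)\varepsilon(\tau^*)}{1+W\varepsilon'(\tau^*)}<0 .$$

Present this pattern with probability $1-q$, and the ensemble constructed above with probability $q$. For small $q$, (F) provides within $\{\zeta=0\}$ an invariant graph $\widetilde W=\psi_q(\xi)$ over $B_0$, and $\psi_q\to W$ in $C^1$ as $q\to0$. On this graph $\dot\xi/q$ converges in $C^1(B_0)$ to the drift of $\xi$ under the normalized rule. So for small $q$ a positive multiple of it lies in $\mathcal U$. The differences $\zeta_j$ still decay exponentially near the graph. Applying (R) first to $\widetilde W-\psi_q(\xi)$ and then to $\zeta$, we obtain a stable simulation.

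Altogether we have proved the following classification.

**Theorem 1:** *Consider the neuron (2), with $\varepsilon$ Lipschitz and $1+W\varepsilon'\ge p_0>0$, and the rule (3). Let $\varepsilon$ and $K$ be $C^\infty$ on an open interval $I$ of lags on which $\varepsilon$ is not constant.*

*(a) If $K$ is matched on $I$, then for every $n$ and every ensemble the drift is the gradient of $U=\mathbf E\,U_x$, with $U_x$ given by (6).*

*(b) If $K$ is not matched on $I$, then for every target $V$ and every $\delta>0$ there are an $n$ and an ensemble whose drift simulates $V$ within $\delta$. For polynomial targets of degree at most $N$ in $d$ variables, $N\ge2$, one can take $n=2\binom{N+d}d$.*

*(c) If (7) holds, the simulation in (b) can be made stable. If (7) fails, no drift has an attracting set in its domain.*

*(d) If $K$ is not matched on $I$ and (7) and (13) hold, then every target can also be simulated stably, within every $\delta>0$, by the drift of the rule without normalization.*

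**Remarks:**

1. The target $V(y)=(\frac14-|y|^2)\,y+(-y_2,y_1)$ has a hyperbolic limit cycle, which survives $C^1$-small perturbations. Hence every unmatched window produces a periodic orbit with $n=20$. No function increases strictly along a periodic orbit. So this drift is not a gradient in any Riemannian metric, even one that depends on the ensemble. In particular, *a window is matched if and only if no ensemble for 20 synapses produces a periodic orbit.*

2. In the stable case, (R) also applies to every attractor inside $\Gamma$. A target with a hyperbolic strange attractor therefore gives the drift a chaotic attractor, although the patterns are drawn independently from a fixed finite list.

3. The invariant manifold cannot in general be replaced by the whole weight space. If $\varepsilon$ is linear and $K$ is cubic on $I$, every drift is a polynomial of degree at most two. Theorem 1(b) covers this case as well.

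4. Part (a) tolerates additive noise. Suppose that a $C^1$ function $\alpha(t)$, which does not depend on the weights, is added to $P$, and that the slope of $P$ stays bounded below by a positive constant. Then it suffices to add $\kappa\int_0^t\alpha$ to $\Psi$.

5. Parts (b) and (d) are existence statements about the drift. The ensembles are carefully tuned, and we give no bound on the factor by which the target is slowed down. We do not claim that natural stimuli produce such dynamics.

## 3 Convergence Properties of Matched Windows

In this section $K$ has the form (5) on all of $\mathbf R$, with $\kappa>0$. The PSP need not be smooth, and the patterns may be drawn independently from any distribution with bounded support. We study the stochastic rule itself:

$$w^{(k+1)}=\operatorname{Proj}\big(w^{(k)}+\eta_kK(T)\big),\qquad\eta_k>0,\quad\sum\eta_k=\infty,\quad\sum\eta_k^2<\infty.\tag{14}$$

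Here Proj is the Euclidean projection onto the simplex $\{w\ge0,\ \sum w_i=W\}$. This step agrees with (3) whenever (3) leaves the weights non-negative.

Since $\partial_t\Psi=\kappa P$ is strictly increasing, the firing time is the unique minimizer of $\Psi(\cdot,w,x)$. So $U_x$ is a minimum of affine functions of $w$, and hence concave. With $T$ the lags at $w$, we have for all $w'$ in the simplex

$$U_x(w')\le\Psi(t(w,x),w',x)=U_x(w)+K(T)\cdot(w'-w).\tag{15}$$

Let $w^*$ be a maximizer of the continuous function $U$. The vectors $K(T)$ are bounded, and Proj does not increase distances. Therefore

$$\mathbf E\big[\,|w^{(k+1)}-w^*|^2\ \big|\ \text{past}\,\big]\le|w^{(k)}-w^*|^2-2\eta_k\big(U(w^*)-U(w^{(k)})\big)+C\eta_k^2 .$$

We apply the theorem of Robbins and Siegmund (1971). It states that if non-negative adapted variables satisfy $\mathbf E[Y_{k+1}\mid\text{past}]\le Y_k-Z_k+r_k$ with summable constants $r_k\ge0$, then almost surely $Y_k$ converges and $\sum Z_k<\infty$.

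Since $\sum\eta_k=\infty$, it follows that a subsequence of $w^{(k)}$ tends to a maximizer of $U$. Moreover, almost surely $|w^{(k)}-w^*|$ converges for all $w^*$ in a countable dense set of maximizers, and hence for all maximizers. So the whole sequence converges to a maximizer.

The limit can be described without reference to neurons. For any bounded measurable map $g$ from patterns to times put

$$\mathcal J(g)=\mathbf E\Big[\frac\kappa2g(x)^2-\kappa_1Wg(x)\Big]+W\max_i\mathbf E\,K(g(x)-x_i).$$

By (15) and continuity, $U$ has the gradient $\mathbf E\,\Pi K(T)$. Hence a maximizer $w^*$ is supported on those $i$ for which $\mathbf E K(T_i)$ is largest. For $g^*=t(w^*,\cdot)$ we conclude that

$$\mathcal J(g)\ge\mathbf E\,\Psi(g(x),w^*,x)\ge\mathbf E\,\Psi(g^*(x),w^*,x)=\mathcal J(g^*).$$

Equality requires $g=g^*$ almost surely. For example, if $\varepsilon(T)=T$ and $K(T)=T^2$, then $\mathcal J(g)=\mathbf Eg^2+W\max_i\mathbf E(g-x_i)^2$. The output spike becomes a regularized centre of the smallest ball, in mean square, that contains all input spikes.

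Now let a teacher prescribe a bounded measurable firing time $t^*(x)$. Replace the update $K(T_i)$ in (14) by

$$K(t(w,x)-x_i)-K(t^*(x)-x_i).\tag{16}$$

Up to the sign convention for the window, this is the single-spike form of the ReSuMe rule (Ponulak and Kasiński, 2010). Put

$$\Lambda_x(w)=\Psi(t^*(x),w,x)-U_x(w)=\kappa\int_{t(w,x)}^{t^*(x)}P(s)\,ds .$$

This function is convex in $w$ and non-negative. It vanishes exactly if the neuron fires at time $t^*(x)$. It is an analogue of the matching loss of a sigmoidal gate (Auer et al., 1996). Since $\Psi$ is affine in $w$, inequality (15) holds with $-\Lambda_x$ in place of $U_x$ and (16) in place of $K(T)$. The convergence proof therefore applies unchanged. We summarize:

**Theorem 2:** *Let $K$ satisfy (5) on $\mathbf R$ with $\kappa>0$, and let the patterns be independent and identically distributed with bounded support. From any initial weights the rule (14) converges almost surely. The limiting neuron computes the minimizer of $\mathcal J$ among all bounded measurable functions, which is unique up to null sets.*

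*With the update (16) the weights converge almost surely to a minimizer of the convex function $\mathbf E\Lambda_x$. If some weight vector in the simplex reproduces the teacher on almost all patterns, then so does the limit.*

## 4 Consequences for Specific Learning Rules

We return to the rule of Maass. In his linear range we have $\varepsilon(T)=T$ on an interval $I=(0,\Delta)$. There the matched windows are exactly the polynomials of degree at most two. Neither window in (1) is such a polynomial on any interval, so Theorem 1(b) applies for all $\beta>0$, $\rho$ and $T_0$.

Condition (7) says here that $K''>0$ somewhere in $I$. For both windows this holds if $I$ contains a lag with $\beta(T-T_0)^2>1/2$. Condition (13) holds if $0<\rho<1$ and the smaller zero of $K$ lies in $I$. Under these two conditions the rule as originally written, with no normalization, simulates every target stably.

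One might hope to repair (1) by a better choice of the bump. For a purely excitatory PSP this is impossible. Call a window *localized* if it is continuous, not constant, $C^\infty$ except possibly at $0$, and has the same finite limit at $-\infty$ and $+\infty$. Let $\varepsilon$ vanish for $T\le0$, and let it be $C^\infty$, integrable and not identically zero on $(0,\infty)$.

Suppose that $\int_0^\infty\varepsilon\ne0$ and that $K$ is localized. If $K$ is not matched on $(0,\infty)$, Theorem 1(b) applies. So assume that (5) holds on $(0,\infty)$. If $K''$ vanished on $(-\infty,0)$, then $K$ would be constant there, with the value $\kappa_0$ by continuity. The limit at $+\infty$ would then force $\kappa_1=\kappa=0$, and $K$ would be constant.

Hence there is a $\tau_2<0$ with $K''(\tau_2)\ne0=\kappa\varepsilon'(\tau_2)$. Being Lipschitz and integrable, $\varepsilon$ tends to $0$ at infinity, so $\varepsilon'$ has a positive zero. Thus some component of $\{T>0:\varepsilon'(T)\ne0\}$ has a finite positive endpoint. The argument of Case 2 now yields good lags. The simulation in section 2 used smoothness only near these two lags.

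If instead $\int_0^\infty\varepsilon=0$, then $K(T)=\int_0^T\varepsilon$ is itself localized, and Theorem 2 applies to it. We have obtained:

**Corollary 3:** *Let $\varepsilon$ be as just described, and admit all non-zero lags. If $\int_0^\infty\varepsilon\neq0$, the conclusion of Theorem 1(b) holds for every localized window. If $\int_0^\infty\varepsilon=0$, there is a localized window for which the conclusions of Theorem 2 hold.*

Zero area occurs, for example, if each EPSP is followed by a proportional IPSP that cancels its integral. The integrated PSP is then a bump of potentiation for spikes that arrive shortly before the neuron fires. So a Hebbian bump can solve a convex problem, provided that the PSP is its derivative.

Finally we consider the converse of the second part of Theorem 2. Legenstein et al. (2005) showed that classical spike-timing rules with a teacher have no worst-case convergence guarantee, whereas perceptron-like rules with an explicit error signal do (Memmesheimer et al., 2014). For the rule (16), every unmatched window fails already on four patterns.

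To see this, take $m=1$ in section 2, so that $H$ is a line. Choose $\sigma$ with $b=-a\ne0$, and use the elementary ensemble for $h\sigma$ with small $h>0$. Let the teacher be the neuron with the uniform weight vector $w^*$. The normalized drift of (16) is $F(w)-F(w^*)$, and it leaves the line $\{\zeta=0\}$ invariant. By (10) its derivative along this line at $w^*$ is $2h^2|a|^2/p+O(h^3)>0$.

By (2), a weight vector $w$ reproduces the teacher exactly if $(w-w^*)\cdot\varepsilon(T)=0$ for the teacher's four lag vectors $T$. Since $\varepsilon(\tau_1)\neq\varepsilon(\tau_2)$, comparing patterns that differ by one swap gives $\zeta=0$. The remaining equation is $h\,a\cdot\xi+O(h^2|\xi|)=0$, which gives $\xi=0$.

**Corollary 4:** *If $K$ is not matched on $I$, there is a task with four synapses and four patterns that is solved by exactly one weight vector of total weight $W$, and this vector is a linearly unstable equilibrium of the normalized drift of (16).*

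## 5 Conclusions

In rate coding the postsynaptic factor of a Hebbian rule can be chosen freely without losing the objective function. In temporal coding, for the model considered here, the PSP determines the admissible windows up to three constants. With any other smooth window, a stationary environment can impose an approximation of any smooth inward flow on the mean dynamics of sufficiently many weights. A convergence theorem for such a window must therefore restrict the input distribution or the number of synapses.

The classification assumes one output spike, an increasing potential, weight-independent updates and subtractive normalization. Without normalization we have given only sufficient conditions for arbitrary dynamics. It remains open which windows have an objective when the updates depend on the current weight, or when the neuron fires repeatedly.
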